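# A short convergence proof for distributed learning with local functional approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

When communication is expensive, it pays to let each node of a cluster optimize its own approximation of the training objective. The FADL method of Mahajan, Agrawal, Keerthi, Sundararajan and Bottou does this, averages the resulting directions and performs a line search. Its main guarantee is convergence to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ time, originally proved by controlling the angles of the local directions. In this paper we obtain the guarantee from two short chains of inequalities involving one quadratic function. The proof uses no angles, no distances to local minimizers and no threshold on the number of inner iterations. It also gives more: one inner iteration is enough, and the bound on the number of outer iterations is quadratic in the condition number instead of quartic.

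## 1 Introduction

Large training sets are commonly spread over many machines, and exchanging a weight vector between them can cost more than a pass over the local data. Mahajan et al. (2018) designed FADL (Function Approximation based Distributed Learning) for this setting. The task is to minimize a $\sigma$-strongly convex function $f$ whose gradient is $L$-Lipschitz. At an iterate $w^r$ with gradient $g^r$, node $p$ builds an approximation $\hat f_p$ having the same gradient there and applies a linearly convergent optimizer to it. A convex combination $d^r$ of the local displacements then serves as the direction for an Armijo–Wolfe line search.

The main theorem of that paper (Theorem 4; numbering and comparisons refer to the arXiv text) says that a large enough constant number of inner iterations gives accuracy $\epsilon$ in $O(\log(1/\epsilon))$ time. Its proof is built around the condition
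$$\angle(-g^r,d^r)\le\theta<\pi/2, \tag{1}$$
and has five stages:

- (a) linear convergence is proved for directions satisfying (1);
- (b) the angle of the direction to the exact minimizer of $\hat f_p$ is bounded;
- (c) the inner error in function value is converted to a distance from that minimizer;
- (d) a tangent to a sphere converts this distance to a second angle;
- (e) the two angles are added, and enough inner iterations are prescribed to keep the sum below $\theta$.

The hypothesis on the inner optimizer and the conclusion of the theorem both concern function values only. This raises two questions. **Q1.** *Can one pass from the hypothesis to the conclusion without the geometry?* **Q2.** *Is the threshold on the number of inner iterations needed?*

We answer yes to Q1 and no to Q2. The idea is to judge a direction by the value of the convex quadratic
$$q(v)=g^r\cdot v+\frac{\sigma}{2}\|v\|^2, \tag{2}$$
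which is common to $f$ and to all the nodes. Let $w^\star$ minimize $f$ and let $\rho=\sigma/L$. The whole argument is
$$f(w^{r+1})-f(w^r)\;\le\;c\rho\,q(d^r)\;\le\;c\eta\rho^2\,q(w^\star-w^r)\;\le\;c\eta\rho^2\,\big(f(w^\star)-f(w^r)\big), \tag{3}$$
where $c>0$ depends on the line search and $\eta>0$ on the inner optimizer. The first inequality is Lemma 1, the second is Lemma 2, and the third is strong convexity.

To summarize, our contribution is this proof of the FADL theorem (Theorem 3), under the original assumptions and with a better rate. The angle results of Mahajan et al. and a version for stochastic inner optimizers follow as by-products. Several ingredients have precedents, notably in Lee and Wright (2019) and Karimireddy et al. (2018), but no result of earlier work is invoked in the proof.

Section 2 treats the line search and Section 3 the distributed method. Section 4 discusses earlier work and Section 5 concludes. Appendix A covers the cost of the line search and the sharpness of the rate. Appendix B contains the proofs.

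## 2 Basic descent step

Let $f:\mathbb R^m\to\mathbb R$ be differentiable with gradient $g$. We assume that there are constants $0<\sigma\le L$ such that the following hold for all $w,\tilde w$.

**A1.** $\|g(w)-g(\tilde w)\|\le L\|w-\tilde w\|$.

**A2.** $(g(w)-g(\tilde w))\cdot(w-\tilde w)\ge\sigma\|w-\tilde w\|^2$.

Then $f$ has a unique minimizer $w^\star$. Write $f^\star=f(w^\star)$, $f^r=f(w^r)$, $g^r=g(w^r)$ and $\rho=\sigma/L$. The quadratic $q$ in (2) always refers to the current iterate $w^r$.

**Quadratic bounds.** Let $h$ be any function whose gradient satisfies A1 and A2 and equals $g^r$ at $w^r$. For $s\ge0$,
$$\sigma s\|v\|^2\le(\nabla h(w^r+sv)-g^r)\cdot v\le Ls\|v\|^2 .$$
Integration over $s\in[0,1]$ places $h(w^r+v)-h(w^r)-g^r\cdot v$ between $\frac\sigma2\|v\|^2$ and $\frac L2\|v\|^2$. We use the lower bound at $v$ and the upper bound at $\rho v$. Since $L\rho^2=\sigma\rho$, both are expressed by $q$:
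$$q(v)\le h(w^r+v)-h(w^r),\qquad h(w^r+\rho v)-h(w^r)\le\rho\,q(v)\qquad\forall v. \tag{4}$$

**Line search.** Fix $0<\alpha<\beta<1$ and put $c=2\alpha(1-\beta)$, so that $0<c<1/2$. Given $d^r$ with $g^r\cdot d^r<0$, the next iterate is any point $w^{r+1}=w^r+td^r$, $t>0$, that satisfies
$$\textbf{Armijo:}\quad f^{r+1}\le f^r+\alpha t\,g^r\cdot d^r, \tag{5}$$
$$\textbf{Wolfe:}\quad g^{r+1}\cdot d^r\ge\beta\,g^r\cdot d^r. \tag{6}$$

Such points exist. By A1 and A2, the slope $\psi(t)=g(w^r+td^r)\cdot d^r$ increases continuously from $\psi(0)<0$ to $+\infty$, so some $t>0$ has $\beta\psi(0)\le\psi(t)\le\alpha\psi(0)$. The left inequality is (6). The right one gives (5), because $f(w^r+td^r)-f^r\le t\psi(t)$.

**Lemma 1.** If $g^r\cdot d^r<0$ and (5) and (6) hold, then $f^{r+1}-f^r\le c\rho\,q(d^r)$.

Appendix B has the proof. It is the classical line search estimate of Wolfe (1969) and Zoutendijk (see Nocedal and Wright, 2006, Section 3.2), which Mahajan et al. also use, followed by completing a square.

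## 3 Distributed training

For a linear classifier trained on $P$ nodes, $f$ is the regularizer $\frac\lambda2\|w\|^2$ plus the sum of the nodes' smooth convex losses, and one may take $\sigma=\lambda$. We use only A1 and A2.

### 3.1 The method

> **Algorithm 1: FADL** (Mahajan et al., 2018)
>
> Start from any $w^0$. For $r=0,1,\ldots$:
>
> 1. Compute $g^r$, and stop if it is zero.
> 2. In each node $p$, form $\hat f_p$ and run an optimizer $\mathcal M$ on it from $w^r$. Call the output $w_p$, and let $d_p=w_p-w^r$.
> 3. Let $d^r=\sum_p a_pd_p$, for any weights $a_p\ge0$ with $\sum_pa_p=1$.
> 4. Move to a point $w^{r+1}=w^r+td^r$ satisfying (5) and (6).

### 3.2 Conditions on $\hat f_p$ and $\mathcal M$

The approximations may change with $r$. They need not be quadratic, and they need not majorize $f$.

**A3.** Every $\hat f_p$ is $\sigma$-strongly convex, its gradient is $L$-Lipschitz, and $\nabla\hat f_p(w^r)=g^r$.

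As in the original proofs, $\sigma$ and $L$ are common bounds for $f$ and all the approximations. Thus (4) holds for $h=f$ and for every $h=\hat f_p$.

The condition on $\mathcal M$ is also the original one. There is a fixed $\delta\in(0,1)$ such that the inner iterates $v^0=w^r,v^1,\ldots$ satisfy
$$\hat f_p(v^{j+1})-\hat f_p^\star\le\delta\,\big(\hat f_p(v^j)-\hat f_p^\star\big),\qquad\text{where }\hat f_p^\star=\min\hat f_p. \tag{7}$$

### 3.3 Convergence theory

Throughout this subsection assume A1–A3 and (7). Suppose that, in every outer iteration, each node performs at least $k\ge1$ iterations of $\mathcal M$. Put $\eta=1-\delta^k$.

**Lemma 2.** For every vector $u$, $\;q(d^r)\le\eta\rho\,q(u)$.

Lemmas 1 and 2 give the chain (3), and with it the main result.

**Theorem 3.** Whenever $g^r\ne0$, we have $g^r\cdot d^r<0$ and
$$f^{r+1}-f^\star\le(1-c\eta\rho^2)\,(f^r-f^\star). \tag{8}$$
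Hence Algorithm 1 stops at $w^\star$ or converges to it. For $0<\epsilon<f^0-f^\star$, it reaches $f^r-f^\star\le\epsilon$ within
$$\left\lceil\frac{(L/\sigma)^2}{2\alpha(1-\beta)(1-\delta^k)}\,\log\frac{f^0-f^\star}{\epsilon}\right\rceil$$
outer iterations.

Both results are proved in Appendix B. Theorem 3 contains Theorem 4 of Mahajan et al., which additionally requires $k\ge\hat k$ for a threshold $\hat k>0$ tied to an angle $\theta\in(\cos^{-1}\rho,\pi/2)$. As in that paper, $O(\log(1/\epsilon))$ *time* means this many outer iterations, each of bounded cost. Appendix A checks that the line search can indeed be done at bounded cost.

The angle results are no longer needed for the theorem, but the same inequalities recover them in stronger form.

**Corollary 4.** Let $g^r\neq0$.

- (a) For any nonzero direction satisfying (1), however it is produced, an Armijo–Wolfe step gives $f^{r+1}-f^\star\le(1-c\rho\cos^2\theta)(f^r-f^\star)$.
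- (b) Every convex combination $d$ of the $d_p$ satisfies $\cos\angle(-g^r,d)\ge\sqrt{\eta\rho}$.
- (c) If $\theta$ and $\hat k$ are chosen as in Mahajan et al. and $k\ge\hat k$, then $\cos^2\theta<\eta\rho^2$.

Part (a) uses only A1 and A2. It gives their Theorem 2, whose contraction factor is $1-c\rho^2\cos^2\theta$. Parts (b) and (c) give their Lemma 3 with the same $\hat k$. Part (c) also shows that (8) improves their factor for every admissible $\theta$. That factor always exceeds $1-c\rho^4$, since $\cos\theta<\rho$. The exponent 2 in (8) is the best possible; see Appendix A.

### 3.4 Connections with parallel SGD

A stochastic optimizer may decrease $\hat f_p$ only in expectation. Mahajan et al. (2013) handle this by testing the angle of each $d_p$ and substituting $-g^r$ when the test fails. The bound in Lemma 1 is linear in $q(d^r)$, so we can take expectations instead.

**Corollary 5.** Assume A1–A3, and fix $\eta\in(0,1]$. In each outer iteration let the $\hat f_p$ and the weights $a_p$ be chosen before the local runs. Suppose that, conditionally on everything preceding those runs,
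$$\mathbb E\,\hat f_p(w_p)-\hat f_p^\star\le(1-\eta)\big(\hat f_p(w^r)-\hat f_p^\star\big)\qquad\forall p.$$
Set $w^{r+1}=w^r$ whenever $g^r\cdot d^r\ge0$. Then $\mathbb E f^r-f^\star\le(1-c\eta\rho^2)^r(f^0-f^\star)$.

## 4 Discussion

The original proof already needs the two quadratic bounds behind (4) and the classical line search estimate. We add only a completed square and the chain in Lemma 2, and these replace the rest of stages (a)–(e). Averaging needs no separate argument because $q$ is convex. The threshold $\hat k$ disappears because there is no sum of angles to keep below $\pi/2$.

The closest later work is by Lee and Wright (2019) and Karimireddy et al. (2018). Lee and Wright show that any fixed multiplicative accuracy in the subproblem gives a linear rate, so that any fixed number of inner iterations suffices. That principle is not ours. The accuracy criterion also appears in Bonettini et al. (2016) and, for distributed dual methods, in Jaggi et al. (2014). Lee and Wright use a quadratic model of the smooth term with backtracking, and first prove a uniform lower bound on the step size, a stage that (3) does not have.

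Karimireddy et al. give short proofs for Newton-type methods by comparing the minima of two quadratics that differ by a scaling. The second inequality in (4) is a pointwise form of this device. Their models are quadratic in the smooth term and are scaled to bound the objective from above. Both papers allow a nonsmooth regularizer, which we do not. Their theorems are not stated for averages over several general models followed by an arbitrary Armijo–Wolfe step.

Evaluating a model on the segment from the iterate to $w^\star$, as we do at $w^r+\rho(w^\star-w^r)$, is a technique of Nesterov (2013). Mairal (2013) applies it to majorizing surrogates. Corollary 4(a) is the familiar combination of the line search estimate with the inequality $\|g^r\|^2\ge2\sigma(f^r-f^\star)$ of Polyak (1963).

Related guarantees exist for the DANE method. Reddi et al. (2016) prove a linear rate without line search, under a condition linking the local accuracy to a proximal parameter. Yuan and Li (2020) add backtracking and solve a single local problem. For general strongly convex objectives with Lipschitz Hessians, they obtain global convergence and a local linear rate.

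What we add is the observation that the single number $q(d^r)$ is controlled by all the local optimizations, survives averaging, and is all that the line search needs.

## 5 Conclusion

The convergence theorem for FADL follows from comparing the objective and its local approximations with one quadratic. The proof keeps the method's full freedom in the choice of approximations, inner optimizer, weights and step size. It works with any positive number of inner iterations and gives the correct worst-case dependence on the condition number.

## Appendix A: Complexity analysis

Nothing in this appendix is used in the proof of Theorem 3.

**Cost of the line search.** Section 2 showed that every step in the interval $J=\{t:\beta\psi(0)\le\psi(t)\le\alpha\psi(0)\}$ is acceptable. The difference quotients of $\psi$ lie between $\sigma\|d^r\|^2$ and $L\|d^r\|^2$. Therefore $J\subset[0,T]$ with $T=|\psi(0)|/(\sigma\|d^r\|^2)$, and $J$ has length at least $(\beta-\alpha)\rho T$.

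Bisect $[0,T]$ until a midpoint lies in $J$. After a failed trial, the value of $\psi$ tells us which half contains $J$. So at most $\log_2\frac1{(\beta-\alpha)\rho}$ trials fail, independently of $r$ and $\epsilon$.

**Sharpness of the rate.** We adapt the classical zigzag example for steepest descent. Let $\sigma<L$, $\alpha\le1/2$ and $f(x,y)=\frac12(\sigma x^2+Ly^2)$. Let every $\hat f_p$ be a quadratic with gradient $g^r$ at $w^r$ and Hessian $\operatorname{diag}(L,\sigma)$, minimized exactly. Then A1–A3 and (7) hold, and the direction at $w^r=(x,y)$ is $d^r=-(\rho x,\,y/\rho)$.

Suppose $y^2=\rho^3x^2\neq0$ and take $t=2\rho/(1+\rho^2)$. With $\gamma=(1-\rho^2)/(1+\rho^2)$ we get
$$w^{r+1}=\gamma\,(x,-y),\qquad g^{r+1}\cdot d^r=\gamma L\,(y^2/\rho-\rho^2x^2)=0 .$$
Thus $t$ is the exact line minimizer, so $f^{r+1}-f^r=\frac t2\,g^r\cdot d^r$, and (5) and (6) hold. The relation $y^2=\rho^3x^2$ is preserved. Every iteration therefore multiplies $f-f^\star$ by $\gamma^2\ge1-4\rho^2$. Consequently $\rho^2$ in (8) cannot be replaced by a constant times a lower power of $\rho$.

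## Appendix B: Proofs

We abbreviate $w=w^r$, $g=g^r$ and $d=d^r$.

### Proof of the result in Section 2

**Proof of Lemma 1.** By (6) and A1,
$$(1-\beta)(-g\cdot d)\le(g^{r+1}-g)\cdot d\le Lt\|d\|^2 .$$
Inserting this lower bound on $t$ in (5) gives
$$f^{r+1}-f^r\;\le\;-\frac{c}{2L}\,\frac{(g\cdot d)^2}{\|d\|^2}\;\le\;c\rho\,q(d), \tag{9}$$
where the second inequality holds because
$$\frac{(g\cdot d)^2}{\|d\|^2}+2\sigma q(d)=\Big(\frac{g\cdot d}{\|d\|}+\sigma\|d\|\Big)^2\ge0. \tag{10}$$
∎

### Proofs of the results in Section 3

**Proof of Lemma 2.** At least $k$ applications of (7) give $\hat f_p(w_p)-\hat f_p^\star\le(1-\eta)(\hat f_p(w)-\hat f_p^\star)$. Rearranged, this is the second inequality below. The first and last are (4).
$$q(d_p)\;\le\;\hat f_p(w_p)-\hat f_p(w)\;\le\;\eta\big(\hat f_p^\star-\hat f_p(w)\big)\;\le\;\eta\big(\hat f_p(w+\rho u)-\hat f_p(w)\big)\;\le\;\eta\rho\,q(u). \tag{11}$$
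Since $q$ is convex, $q(d)\le\sum_pa_p\,q(d_p)\le\eta\rho\,q(u)$. ∎

**Proof of Theorem 3.** Take $u=w^\star-w$. By (4) for $f$, $q(u)\le f^\star-f^r$, which is negative since $g\ne0$. Lemma 2 gives
$$g\cdot d\le q(d)\le-\eta\rho\,(f^r-f^\star)<0 .$$
So Lemma 1 applies and yields (8). Iterating, $f^r-f^\star\le e^{-c\eta\rho^2r}(f^0-f^\star)$, which gives the iteration count. The iterates converge because the lower quadratic bound, centered at $w^\star$, reads $\frac\sigma2\|w^r-w^\star\|^2\le f^r-f^\star$. ∎

This completes the proof of the main theorem. Only the two by-products remain.

**Proof of Corollary 4.** The minimum of $q$ is $q(-g/\sigma)=-\|g\|^2/(2\sigma)$.

(a) By (4), this minimum is at most $q(w^\star-w)\le f^\star-f^r$. The first inequality of (9), together with (1), then gives
$$f^{r+1}-f^r\le-\frac{c}{2L}\cos^2\theta\,\|g\|^2\le-c\rho\cos^2\theta\,(f^r-f^\star).$$

(b) Lemma 2 holds for all weights. With $u=-g/\sigma$ it gives $-2\sigma q(d)\ge\eta\rho\|g\|^2>0$. Hence $g\cdot d<0$, and (10) gives $(g\cdot d)^2\ge\eta\rho\|g\|^2\|d\|^2$.

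(c) Mahajan et al. choose $\zeta\in(0,1)$ with $\cos^{-1}\rho+\cos^{-1}\zeta<\theta<\pi/2$, and define $\hat k$ by $\delta^{\hat k}=\rho(1-\zeta^2)$. For $k\ge\hat k$ this implies $\eta\ge\zeta^2$. Also $0<\cos\theta<\cos(\cos^{-1}\rho+\cos^{-1}\zeta)\le\rho\zeta$. Therefore $\cos^2\theta<\eta\rho^2$. ∎

**Proof of Corollary 5.** The inequality $f^{r+1}-f^r\le c\rho\,q(d)$ holds for every outcome. If $g\cdot d<0$ it is Lemma 1, and otherwise its left side is zero while $q(d)\ge0$.

Condition on everything preceding the local runs. Then (11) holds with expectations on its first two terms. Taking $u=w^\star-w$ and using that the weights are fixed,
$$\mathbb E f^{r+1}-f^r\le c\rho\sum_pa_p\,\mathbb E\,q(d_p)\le-c\eta\rho^2\,(f^r-f^\star).$$
Taking total expectations and iterating proves the claim. ∎
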